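# Parallel Restarted SGD on Randomly Split Data: When Do Random Shards Act Like Identical Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging is often run on a training set that has been split at random among the workers, and such a split is commonly treated as identical data. The distinction matters. For non-convex losses, $N$ workers and $T$ iterations, known analyses allow an averaging interval $I$ of order $T^{1/2}/N^{3/2}$ for identical data, but only $T^{1/4}/N^{3/4}$ for arbitrary data. This paper determines what a random split allows. We consider $L$-smooth losses with gradients bounded by $G$ and a constant learning rate $\gamma\le 1/(IL)$. We find the worst-case average squared gradient norm up to constants under an explicit condition on the length of the run, and up to a factor $\log^2(NT)$ without it. The drift term is $\gamma^2L^2G^2(I+\kappa I^2)$, where $\kappa$ is an explicit function of the shard size, the number of passes and the number of parameters per sample. With as many parameters as samples and a single pass, $\kappa$ is of order one. The interval $T^{1/4}/N^{3/4}$ of Yu, Yang, and Zhu is then optimal in this setting even for a random split. If the workers also take unequal numbers of steps, the error can remain of order $G^2$, however large the shards are.

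## 1 Introduction

Consider a training set of $M=Nn$ samples that is dealt uniformly at random into shards $Z_1,\ldots,Z_N$ of size $n$. Worker $i$ keeps $Z_i$ for the whole run, and the workers jointly solve

$$
\min_{\mathbf x\in\mathbb R^m} f(\mathbf x)=\frac1N\sum_{i=1}^N f_i(\mathbf x),\qquad f_i(\mathbf x)=\frac1n\sum_{z\in Z_i}F(\mathbf x;z), \tag{1}
$$

where each $F(\cdot;z)$ is smooth and possibly non-convex. The local objectives depend on the split, while $f$ does not.

In **parallel restarted SGD (PR-SGD)**, also called local SGD, the workers run SGD separately and average their models every $I$ steps. Yu, Yang, and Zhu (2019) bound the cost of the local steps by $4\gamma^2I^2L^2G^2$. They obtain the rate $O(1/\sqrt{NT})$, a **linear speed-up**, for $I\le T^{1/4}/N^{3/4}$. When all $f_i$ are identical, $I$ can be of order $T^{1/2}/N^{3/2}$ (Wang and Joshi 2021; Yu, Jin, and Yang 2019). Yu, Yang, and Zhu also show that identical data lets faster workers take more steps, and they remark that uniformly sampled local training sets meet this requirement.

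There is a natural argument for treating random shards as identical. Later analyses replace the drift term by $O(\gamma^2L^2(I\sigma^2+I^2\zeta^2))$, where $\sigma^2$ bounds the gradient variance and $\zeta^2$ bounds the **gradient dissimilarity** $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2$ (Koloskova et al. 2020). At a fixed point, a random split has expected dissimilarity $O(G^2/n)$. However, the iterates depend on the split, so this estimate need not hold along the run.

Existing **lower bounds** for local SGD take the local objectives to be either identical or chosen by an adversary (Woodworth et al. 2020; Woodworth, Patel, and Srebro 2020; Glasgow, Yuan, and Ma 2022; Yun, Rajput, and Sra 2022; Patel et al. 2024, 2026). Shamir, Srebro, and Zhang (2014) treat random splits, but for one-shot averaging. Arjevani and Shamir (2015) point out that their communication lower bounds do not cover random splits.

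This paper shows that the worst-case drift term under a random split is

$$
\gamma^2L^2G^2(I+\kappa I^2),\qquad \kappa=\frac1n+p\min\Big\{p,\frac{m\log(\gamma LT)}{M}\Big\},\qquad p=\min\Big\{1,\frac Tn\Big\}.
$$

The result concerns the average squared gradient norm, per-sample gradients bounded by $G$, dimension $m\ge8$, and constant learning rates with $\gamma IL\le1$. The upper and lower bounds match up to constants once $\gamma LT$ exceeds a constant multiple of $(1+pM/m)\log(NT)$. To our knowledge, no earlier lower bound for local SGD shows that a random split can be as harmful as an adversarial one, or identifies the dimension and number of passes at which this happens.

In our hard instance the model learns the split. Local steps record which samples were drawn by the same worker, and this record survives averaging. It then steers the model into a region where the shards disagree.

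Several ingredients have precedents. Storing samples in the iterate and moving to a bad point that depends on them is a technique from lower bounds on generalization (Amir, Koren, and Livni 2021; Livni 2024), which build on Feldman (2016). The closest such work is Vansover-Hager, Koren, and Livni (2025), on overfitting of multi-pass SGD with non-smooth convex losses. Abbe and Sandon (2020) program SGD to carry out general computations. Marchand et al. (2023) show, as a privacy attack, that averaged models can reveal which samples share a worker. Here the losses must be smooth with absolute constants, the dimension is prescribed, and the quantity harmed is the training gradient.

## 2 Parallel Restarted SGD on Random Shards and Its Performance Analysis

Fix $L,G>0$ and $\Delta\ge G^2/L$, and identify the samples with $[M]=\{1,\ldots,M\}$.

**Assumption 1.**

1. **Smoothness:** Each $\nabla F(\cdot;z)$ is $L$-Lipschitz.
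2. **Bounded gradients:** $\|\nabla F(\mathbf x;z)\|\le G$ for all $\mathbf x$ and $z$.
3. **Initial gap:** $f(\mathbf 0)-\inf f\le\Delta$.

For every split, this implies Assumption 1 of Yu, Yang, and Zhu (2019) with $\sigma=G$. We use the epoch form of their method, which is their Algorithm 3 with equal epoch lengths.

> **Algorithm 1: PR-SGD on random shards**
>
> 1. Draw the split, and set $\overline{\mathbf x}^{1,0}=\mathbf 0$.
> 2. For each epoch $s=1,\ldots,S$:
>    - Each worker $i$ sets $\mathbf x_i^{s,0}=\overline{\mathbf x}^{s,0}$.
>    - For $j=1,\ldots,I$, it draws $z_i^{s,j}$ independently and uniformly from $Z_i$ and sets $\mathbf x_i^{s,j}=\mathbf x_i^{s,j-1}-\gamma\nabla F(\mathbf x_i^{s,j-1};z_i^{s,j})$.
>    - Set $\overline{\mathbf x}^{s+1,0}=\frac1N\sum_i\mathbf x_i^{s,I}$.

Let $T=SI$ and $\overline{\mathbf x}^{s,j}=\frac1N\sum_i\mathbf x_i^{s,j}$. Define

$$
\mathrm{err}(F)=\frac1T\sum_{s=1}^S\sum_{j=0}^{I-1}\mathbb E\|\nabla f(\overline{\mathbf x}^{s,j})\|^2,\qquad \mathcal E=\sup_F\mathrm{err}(F).
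$$

The supremum is over losses satisfying Assumption 1. The losses are fixed before the split is drawn. Throughout, we assume

$$
N,n,I\ge2,\qquad m\ge8,\qquad \gamma IL\le1,\qquad \tau:=\gamma LT\ge2. \tag{2}
$$

When $\gamma IL>1$, the bound of Yu, Yang, and Zhu already exceeds the trivial bound $G^2$. Put

$$
p=\min\Big\{1,\frac Tn\Big\},\qquad \rho=p\min\Big\{p,\frac{m\log\tau}{M}\Big\},\qquad \kappa=\frac1n+\rho,
$$

$$
R=\min\Big\{G^2,\frac{\Delta}{\gamma T}\Big\}+\frac{\gamma LG^2}{N}+\gamma^2L^2G^2(I+\kappa I^2). \tag{3}
$$

The letters $c,C$ denote positive absolute constants that may change from line to line. Replacing $F(\mathbf x;z)$ by $(L/G^2)F(G\mathbf x/L;z)$ and $\gamma$ by $\gamma L$ reduces everything to $L=G=1$ and $\Delta\ge1$. All lemmas and proofs use this normalization.

The first lemma bounds the dissimilarity at any point that the algorithm could reach.

**Lemma 1.** *Under Assumption 1 and (2), let $X$ be any function of the draws $(z_i^{s,j})$ with $\|X\|\le\tau$. Then*

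$$
\mathbb E\,\frac1N\sum_{i=1}^N\|\nabla f_i(X)-\nabla f(X)\|^2\le C(\kappa+1/\tau).
$$

*Proof.* Let $d_z=\nabla F(\cdot;z)-\nabla f$. These maps sum to zero, have norm at most $2$, and are $2$-Lipschitz. If $T\le n/2$, let $A_i$ be the set of samples drawn by worker $i$, and let $k=T$. Otherwise let $A_i=Z_i$ and $k=n$. In both cases $|A_i|\le k\le2pn$. Write $\nabla f_i(X)-\nabla f(X)=\mathbf u_i+\mathbf v_i$, where

$$
\mathbf u_i=\frac1n\sum_{z\in A_i}d_z(X),\qquad \mathbf v_i=\frac1n\sum_{z\in Z_i\setminus A_i}d_z(X).
$$

We first bound $V=\mathbb E\frac1N\sum_i\|\mathbf u_i\|^2$. Condition on the sizes $|A_i|$. By symmetry, the $A_i$ are then distributed as disjoint blocks of a uniform permutation of $[M]$. Fix $\mathbf x$ and put $Y_i(\mathbf x)=\|\sum_{z\in A_i}d_z(\mathbf x)\|$. Since $\sum_zd_z=0$, the cross terms in $Y_i^2$ have non-positive expectation, so $\mathbb EY_i^2\le4k$.

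Fix a unit vector $\lambda\in\mathbb R^N$. Place the blocks in decreasing order of $|\lambda_i|$, with the unused positions last, and expose the permutation one position at a time (Maurey 1979). Swapping an entry of block $i$ with a later entry changes $\langle\lambda,Y\rangle$ by at most $8|\lambda_i|$. The martingale increments in block $i$ are therefore at most $8|\lambda_i|$, and Azuma's inequality gives

$$
\Pr\big(\langle\lambda,Y(\mathbf x)\rangle>2\sqrt{Nk}+u\big)\le e^{-u^2/(128k)}.
$$

Take a union bound over a $1/2$-net of the unit sphere, of size at most $5^N$, and a $\tau^{-1/2}$-net of the ball of radius $\tau$, of size at most $(3\tau^{3/2})^m$. Each $Y_i$ is $2k$-Lipschitz, so integrating the tail yields

$$
\mathbb E\sup_{\|\mathbf x\|\le\tau}\|Y(\mathbf x)\|^2\le Ck(N+m\log\tau)+CNk^2/\tau.
$$

Dividing by $Nn^2$ gives $V\le C(1/n+pm\log\tau/M+1/\tau)$. Also $V\le4k^2/n^2\le16p^2$. Hence $V\le C(\kappa+1/\tau)$.

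The vectors $\mathbf v_i$ vanish unless $T\le n/2$. In that case, condition on all draws, which fixes $X$. All splits consistent with the draws are equally likely. Thus $Z_i\setminus A_i$ is a uniform subset of size $n-|A_i|$ of the set $U$ of undrawn samples, and $|U|\ge M/2$. The conditional mean of $\mathbf v_i$ is

$$
-\frac{n-|A_i|}{|U|}\sum_{l=1}^N\mathbf u_l,
$$

whose squared norm is at most $\frac4N\sum_l\|\mathbf u_l\|^2$. Its conditional variance is at most $4/n$. So $\mathbb E\|\mathbf v_i\|^2\le4V+4/n$, and the lemma follows. ∎

**Theorem 1.** *Under (2), $\mathcal E\le CR$.*

*Proof.* The argument from Lemma 1 is standard. As in Patel et al. (2026), it needs the dissimilarity only at the averaged iterates. These have norm at most $\tau$, so Lemma 1 bounds their expected dissimilarity by $\zeta^2=C(\kappa+1/\tau)$.

Fix an epoch and let $D_j^2=\mathbb E\frac1N\sum_i\|\mathbf x_i^{s,j}-\overline{\mathbf x}^{s,j}\|^2$. Each stochastic gradient is the common vector $\nabla f(\overline{\mathbf x})$ plus three terms:

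- a martingale difference with second moment at most $1$;
- the dissimilarity $\nabla f_i(\overline{\mathbf x})-\nabla f(\overline{\mathbf x})$;
- the difference $\nabla f_i(\mathbf x_i)-\nabla f_i(\overline{\mathbf x})$.

Subtracting the mean over workers removes the common vector and does not increase mean squares. Therefore

$$
D_j\le\gamma\sqrt I+\gamma I\zeta+\gamma\sum_{l<j}D_l .
$$

Since $\gamma I\le1$, induction gives $D_j\le e\gamma(\sqrt I+I\zeta)$.

Let $\mathbf g=\frac1N\sum_i\nabla f_i(\mathbf x_i^{s,j})$. As in the proof of Theorem 1 of Yu, Yang, and Zhu (2019), smoothness and $\gamma\le1$ give

$$
\begin{aligned}
\mathbb Ef(\overline{\mathbf x}^{s,j+1})-\mathbb Ef(\overline{\mathbf x}^{s,j})
&\le-\gamma\,\mathbb E\langle\nabla f(\overline{\mathbf x}^{s,j}),\mathbf g\rangle+\frac{\gamma^2}2\mathbb E\|\mathbf g\|^2+\frac{\gamma^2}{2N}\\
&\le-\frac\gamma2\mathbb E\|\nabla f(\overline{\mathbf x}^{s,j})\|^2+\frac\gamma2D_j^2+\frac{\gamma^2}{2N}.
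\end{aligned}
$$

Summing yields $\mathrm{err}(F)\le2\Delta/\tau+\gamma/N+2e^2\gamma^2(I+I^2\zeta^2)$. Finally, $\gamma^2I^2/\tau\le\Delta/\tau$ and $\mathrm{err}(F)\le1$. ∎

We now turn to the lower bound. Write

$$
\|H\|_*=\max\{2\sup|H|,\ \sup\|\nabla H\|,\ \mathrm{Lip}(\nabla H)\}.
$$

The losses $H(\cdot;z)$ built below have $\|H(\cdot;z)\|_*$ bounded by an absolute constant. Fix a sufficiently large absolute constant $\Lambda\ge100$ above this bound, and put $\alpha=\gamma/\Lambda$. Then $F=H/\Lambda$ satisfies Assumption 1. Running on $F$ with rate $\gamma$ is the same as running on $H$ with rate $\alpha$.

Fix a smooth, odd, non-decreasing function $\theta$ with $|\theta|\le2$ that equals the identity on $[-1,1]$ and is constant on $[2,\infty)$. Let

$$
\Phi(y)=\theta(y)^2+\tfrac12\theta(y)|\theta(y)|,\qquad \phi(y)=2y+|y|,
$$

so that $\Phi'=\phi$ on $[-1,1]$. Piecewise quadratics of this kind are used by Woodworth et al. (2020) and Glasgow, Yuan, and Ma (2022). For $|u|\le1$, the maps $y\mapsto y-\alpha(\phi(y)+u)$ and $y\mapsto y-\alpha(y+u)$ are increasing and send $[-1,1]$ into itself.

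A **label** is a vector $\ell\in[-1,1]^M$ whose entries sum to zero. Its shard means are $\mu_i=\frac1n\sum_{z\in Z_i}\ell_z$. Any $\mathbf v\in[-1,1]^M$ with mean $\bar v$ gives the label $\mathrm{lab}(\mathbf v)=(\mathbf v-\bar v\mathbf 1)/2$.

We call $H$ a **trap with label $\ell$** if $\|H(\cdot;z)\|_*\le\Lambda$ for all $z$ and some coordinate $y$ has the following properties:

- All local values of $y$ lie in $[-1,1]$, and $\frac1M\sum_z\partial_yH=\phi(y)$ wherever $|y|\le1$.
- In every epoch $s>S/2$, a step with sample $z$ is $y\leftarrow y-\alpha(\phi(y)+\ell_z)$.

The label may depend on the draws of the epochs $s\le S/2$.

**Lemma 2.** *Let $H$ be a trap with label $\ell$. Put $W_i^j=\sum_{l\le j}\ell_{z_i^{S,l}}$, $\overline W^j=\frac1N\sum_iW_i^j$, and*

$$
\mathcal W=\frac1{NI}\sum_{i=1}^N\sum_{j=0}^{I-1}\mathbb E|W_i^j-\overline W^j|.
$$

*Then, for a random or a fixed split,*

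$$
\gamma^2\mathcal W^2\le C\big(\mathrm{err}(H/\Lambda)+\tau^{-2}\big),\qquad \mathcal W\ge\frac I4\,\mathbb E\,\frac1N\sum_i|\mu_i|.
$$

*Proof.* Let $\langle\cdot\rangle$ denote the expectation averaged over workers, epochs $s>S/2$ and steps $0\le j<I$. Put $Y=\langle|y_i|\rangle$.

Since $\sum_i\mu_i=0$, the label contributes nothing to the expected increment of $\bar y$. Over these epochs, which contain at least $T/2$ steps, $\bar y$ changes by at most $2$. Hence $|\langle\phi(y_i)\rangle|\le4/(\alpha T)$. As $\langle\phi(y_i)\rangle=2\langle\bar y\rangle+Y$, we obtain

$$
Y\le2\langle|\bar y|\rangle+4/(\alpha T).
$$

The label sums have the same law in each of these epochs. Within one epoch,

$$
\alpha(W_i^j-\overline W^j)=-(y_i^j-\bar y^j)-\alpha\sum_{l<j}\Big(\phi(y_i^l)-\frac1N\sum_{i'}\phi(y_{i'}^l)\Big).
$$

Using $|\phi(y)|\le3|y|$ and averaging gives $\alpha\mathcal W\le(2+6\alpha I)Y\le3Y$. Since $|\phi(y)|\ge|y|$, we also have $\mathrm{err}(H/\Lambda)\ge\langle|\bar y|\rangle^2/(2\Lambda^2)$. These three inequalities prove the first claim.

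Given the split and the label, $W_i^j-\overline W^j$ has mean $j\mu_i$. Jensen's inequality and $(I-1)/2\ge I/4$ prove the second claim. ∎

We therefore need a label that is correlated with the split. Given integers $g\ge1$ and $2\le b\le I$, define the **record** to be the multiset of pairs

$$
(z_i^{s,1},z_i^{s,j}),\qquad i\le N,\quad s\le g,\quad 2\le j\le b.
$$

The record does not say which worker produced a pair. A **$k$-marking** consists of $\mathbf q\in\{-1,0,1\}^M$, computed from the record alone, and $\varepsilon\in\{-1,0,1\}^N$, which may also depend on the split, such that

$$
\sum_i\varepsilon_i=0,\qquad q_z\in\{0,\varepsilon_i\}\ \text{ for }z\in Z_i,\qquad \|\mathbf q\|_1\le Nk,\qquad \mathbb E\|\mathbf q\|_1\ge Nk/5. \tag{4}
$$

**Lemma 3.** *Suppose $p\min\{n,I\}\ge10^5$. Let $k_0=\lfloor pn/100\rfloor$, $b=\min\{I,k_0\}$, $g=\lfloor k_0/b\rfloor$ and $k=gb$. Then $pn/400\le k\le pn/100$ and $g\le\max\{1,S/100\}$. Moreover, there is a $k$-marking for which (4) holds under every fixed split.*

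*Proof.* The bounds on $k$ follow from $k_0/2\le k\le k_0$. If $g>1$, then $b=I$. In that case $g\le S/100$ and $kb/n\ge pI/400\ge128$.

View the record as a graph on the samples appearing in it. Each component lies in one shard, and each shard contains at most $k$ vertices. Call a component *large* if it has more than $k/2$ vertices. A shard has at most one large component. We show that it has one with probability at least $0.9$.

The worker's $k$ recorded draws form $g$ groups of $b$ draws, and each group is connected. The expected number of draws that repeat an earlier one is at most $k^2/(2n)$. By Markov's inequality, there are more than $k/8$ repeats with probability at most $4k/n\le0.04$.

Consider a collection of between $g/4$ and $3g/4$ groups. There is no such collection if $g=1$. If the collection contains at least $k/8$ distinct samples, the remaining draws all avoid these samples with probability at most

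$$
(1-k/(8n))^{k/4}\le e^{-k^2/(32n)}\le e^{-4g}.
$$

A union bound over collections gives probability at most $(2e^{-4})^g<0.04$.

Outside these two bad events, every such collection has at least $k/4-k/8$ distinct samples and meets its complement. So no union of components contains between $g/4$ and $3g/4$ groups. Some component must then contain more than $3g/4$ groups, since otherwise adding components one at a time would produce such a union. That component has more than $3k/4-k/8>k/2$ vertices.

Pair up the $N'$ large components by a fixed rule, discarding one if $N'$ is odd. Let $\mathbf q$ be $+1$ and $-1$ on the two members of each pair, and $0$ elsewhere. Let $\varepsilon_i$ be the sign used in $Z_i$, or $0$ if none is used. The first three conditions in (4) hold by construction. Finally, $\|\mathbf q\|_1\ge(N'-1)k/2$ and $\mathbb E(N'-1)\ge0.9N-1\ge0.4N$. ∎

A model with few parameters can select among only a limited number of labels. The next lemma compresses the marking accordingly.

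**Lemma 4.** *Suppose $\tau\ge32$ and a $k$-marking with $k\ge pn/400$ exists. Then there is a rule that assigns a label to each record, uses at most $\tau^{m/40}$ different labels, and satisfies*

$$
\mathbb E\,\frac1N\sum_i\varepsilon_i\mu_i\ge c\sqrt\rho .
$$

*Proof.* Let $B=\lfloor(m/40)\log_2\tau\rfloor\ge1$. Independently for each $z$, choose a uniform sign $a_z$ and a uniform bucket $\pi(z)\in[B]$. Put

$$
X_l=\sum_{z:\pi(z)=l}q_za_z,\qquad v_z=a_z\,\mathrm{sign}(X_{\pi(z)}),\qquad \ell=\mathrm{lab}(\mathbf v),
$$

with $\mathrm{sign}(0)=1$. For fixed $(a,\pi)$, this rule uses at most $2^B$ labels. Since $\sum_i\varepsilon_i=0$,

$$
\frac1N\sum_i\varepsilon_i\mu_i=\frac1{2M}\sum_i\varepsilon_i\sum_{z\in Z_i}v_z. \tag{5}
$$

Condition on the split and the record. A sample with $q_z=0$ has $\mathbb Ev_z=0$. The other samples contribute $\frac1{2M}\sum_l|X_l|$ to (5). With $\nu=\|\mathbf q\|_1/B$, we have $\mathbb EX_l^2=\nu$ and $\mathbb EX_l^4\le\nu+3\nu^2$. Hölder's inequality, in the form

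$$
\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}, \tag{6}
$$

gives $\sum_l\mathbb E|X_l|\ge\|\mathbf q\|_1/\sqrt{1+3Nk/B}$. By (4), the full expectation of (5) is at least

$$
\frac1{20M}\sqrt{Nk\min\{Nk,B\}}\ge c\sqrt\rho .
$$

Some fixed choice of $(a,\pi)$ does at least as well. ∎

The last lemma says that PR-SGD itself can be made to carry out any such rule. It requires the run to be long enough:

$$
\tau\ge C_\star\Big(1+\frac{pM}m\Big)\log(NT), \tag{7}
$$

where $C_\star$ is a large absolute constant, chosen after $\Lambda$. Since $S\ge\tau$ by (2), this condition also makes $S$ large.

**Lemma 5.** *Assume (2), (7), $n\le T^2$, $g\le S/4$ and $gb\le pn$. Consider any rule that assigns a label to each record and uses at most $\tau^{m/40}$ labels. Then there is a single trap on $\mathbb R^m$ whose label, for every split and all draws, is the one assigned to the record.*

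*Proof.* See the Supplement. ∎

**Theorem 2.** *Under (2) and (7), $\mathcal E\ge cR$. Under (2) alone, $\mathcal E\ge cR/\log^2(NT)$.*

*Proof.* It suffices to treat each term of (3) separately. The first three instances use one coordinate $y$ and do not need (7).

*Initial gap.* Let $\epsilon^2=\frac12\min\{1,\Delta/\tau\}$. Give all samples the same loss. Its derivative is $-\epsilon$ for $y\le\epsilon\tau$, then rises with slope $1$ to zero, and stays at zero. The initial gap is $\epsilon^2\tau+\epsilon^2/2\le\Delta$, and every iterate has gradient norm $\epsilon$. Thus

$$
\mathcal E\ge\tfrac12\min\{1,\Delta/\tau\}\ge1/(2\tau). \tag{8}
$$

Together with Lemma 2, this shows that $\mathcal E\ge c\gamma^2\mathcal W^2$ for every trap.

*Noise.* Choose independent uniform signs $a_z$, let $\ell=\mathrm{lab}(a)$, and take $H=\frac12\theta(y)^2+\ell_z\theta(y)$. Indexing the steps by $t$, we have

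$$
\bar y^t=(1-\alpha)\bar y^{t-1}-\frac\alpha N\sum_i\ell_{z_i^t}.
$$

Given the signs and the split, the averages $\frac1N\sum_i\ell_{z_i^t}$ are independent and centered. Their variance has expectation $(1-1/n)/(4N)\ge1/(8N)$. For $t\ge T/2$, it follows that $\mathbb E(\bar y^t)^2\ge\alpha(1-e^{-\alpha T})/(16N)$. Since $\alpha T\ge2/\Lambda$, some choice of signs gives $\mathcal E\ge c\gamma/N$.

*Drift with a fixed label.* With the same $\ell$, the loss $H=\Phi(y)+\ell_z\theta(y)$ is a trap. Let $V_i=\sum_{l\le j}a_{z_i^{S,l}}$, so that $2(W_i^j-\overline W^j)=V_i-\overline V$. Condition on the split and the draws. The $V_i$ are then independent and centered, because the shards are disjoint. Jensen's inequality gives $\mathbb E|V_i-\overline V|\ge\frac12\mathbb E|V_i|$.

If sample $z$ occurs $\nu_z$ times in $V_i$, then $\mathbb EV_i^2=\sum_z\nu_z^2\ge\max\{j,j^2/n\}$ and $\mathbb EV_i^4\le3(\mathbb EV_i^2)^2$. By (6), some choice of signs has $\mathcal W^2\ge c(I+I^2/n)$. Hence

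$$
\mathcal E\ge c\gamma^2(I+I^2/n). \tag{9}
$$

*Drift with a learned label.* It remains to obtain the term $\gamma^2I^2\rho$. If $\rho\min\{n,I\}<10^5$, it is covered by (9). Otherwise $p\min\{n,I\}\ge10^5$, because $p\ge\rho$. In particular $pI\ge1$, which implies $n\le T^2$.

Suppose (7) holds. Lemmas 3, 4 and 5 then give a trap with $\mathbb E\frac1N\sum_i|\mu_i|\ge c\sqrt\rho$. Lemma 2 yields $\mathcal E\ge c\gamma^2I^2\rho$.

If (7) fails, then

$$
\gamma^2I^2\rho\le\rho\le2\log\tau\cdot\min\Big\{1,\frac m{pM}\Big\}\le\frac{4C_\star\log^2(NT)}\tau,
$$

and (8) proves the second claim. ∎

The two theorems determine the longest averaging interval that preserves the linear speed-up.

**Corollary 1.** *Let $\Delta=G^2/L$ and assume (2). Let $\kappa_*$ be the value of $\kappa$ at $\tau=\sqrt{NT}$, and put*

$$
I_*=\min\Big\{\frac{T^{1/2}}{N^{3/2}},\ \frac{T^{1/4}}{N^{3/4}\sqrt{\kappa_*}}\Big\}.
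$$

1. *If $\gamma=\sqrt N/(L\sqrt T)$ and $I\le I_*$, then $\mathcal E\le CG^2/\sqrt{NT}$.*
2. *If (7) holds and $\mathcal E\le KG^2/\sqrt{NT}$ for some $K\ge1$, then $I\le CK^3I_*$.*

*Proof.* Part 1 follows by substitution in Theorem 1. For part 2, Theorem 2 gives $1/\tau\le CK/\sqrt{NT}$. Hence $\gamma\ge c\sqrt{N/T}/K$ and $\kappa_*\le CK\kappa$. Theorem 2 also gives $\gamma^2(I+\kappa I^2)\le CK/\sqrt{NT}$, so $I+\kappa I^2\le CK^3T^{1/2}/N^{3/2}$. ∎

**Remark 1.** The hard losses depend on $\gamma,I,T,N,n,m$, but not on the split or the draws. They use exact arithmetic. Their smallest scale is polynomial in $1/(NT)$ when $m\ge pM$, and finer when $m$ is smaller. The criterion is the average squared gradient norm used by Yu, Yang, and Zhu. We make no claim about the best iterate, and we have not optimized constants.

Within the range of Corollary 1, we note the following consequences.

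- **Large Models:** If $m\ge M$ and $T\ge n$, then $\kappa=\Theta(1)$, and (7) asks only that $\tau\ge2C_\star\log(NT)$. The drift term $\gamma^2I^2L^2G^2$ and the interval $T^{1/4}/N^{3/4}$ are then tight for a random split.
- **Small Models:** If $T\ge n$, $m\ge N$ and $m\log(NT)\le M$, the number of communication rounds $T/I_*$ has order
$$
N^{3/2}T^{1/2}+(NT)^{3/4}\sqrt{m\log(NT)/M}.
$$
The saving from a random split is governed by the number of samples per parameter.
- **Less Than One Pass:** If $m\ge M$, then $\kappa=\Theta(1/n+p^2)$. For $T\gg N^3$, the identical-data interval is available exactly when $n=\Omega(T^{5/4}/N^{3/4})$. Each shard must then be larger than the number of samples drawn from it by a factor of order $T^{1/4}/N^{3/4}$.

## 3 Extensions

### 3.1 Using a Carefully Chosen Split

One might hope to do better by inspecting the losses and balancing the shards, for example by stratification. For large models, there is a training set on which no such procedure helps.

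**Theorem 3.** *Assume (2), (7), $m\ge M$, $T\ge n$ and $\min\{n,I\}\ge10^5$. There are losses satisfying Assumption 1 such that, for every split into shards of size $n$, Algorithm 1 run on that split has*

$$
\mathrm{err}(F)\ge c\gamma^2I^2L^2G^2 .
$$

*Proof.* See the Supplement. ∎

### 3.2 Workers of Unequal Speeds

Let $N$ be even. Suppose half of the workers take $2I$ steps per epoch and the others take $I$, as Algorithm 3 of Yu, Yang, and Zhu (2019) permits. Keep $T=SI$. For $0\le j\le2I$, define $\overline{\mathbf x}^{s,j}$ by holding a slow worker's model fixed after its last step.

Unequal step counts are known to bias the objective when the local objectives differ (Wang et al. 2020). The fixed-point estimate for a random split suggests an error of at most order $G^2/n$ from this bias. The error can be much larger.

**Theorem 4.** *In this two-speed setting, assume (2), (7) and $n\le T^2$. There are losses satisfying Assumption 1 such that, under a uniformly random split,*

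$$
\mathbb E\|\nabla f(\overline{\mathbf x}^{s,j})\|^2\ge c\rho\,G^2\qquad\text{for all } s\ge3S/4+1 \text{ and all } j.
$$

*In particular, the right side is $cG^2$ when $m\ge M$ and $T\ge n$.*

*Proof.* See the Supplement. ∎

**Remark 2.** Fix any $N,n$ and $m\ge\max\{M,8\}$. For large $T$, Theorem 4 covers the choices $\gamma=\Theta(\sqrt{N/T})$ and $I=\Theta(T^{1/4}/N^{3/4})$. For these choices, Corollary 2 of Yu, Yang, and Zhu gives error $O(1/\sqrt{NT})$ with identical local objectives. Theorem 4 does not contradict that corollary. It shows that the corollary does not extend to random shards kept throughout training, even with an added error that depends only on $n$ and vanishes as $n$ grows.

## 4 Conclusion

This paper determines the worst-case error of PR-SGD on randomly split data, for smooth losses with bounded gradients and constant learning rates with $\gamma IL\le1$. The bounds match up to constants under (7), and up to $\log^2(NT)$ otherwise. A random split helps in the worst case only when the model is too small to exploit it or the run is too short to reveal it. With as many parameters as samples and one pass over the data, the averaging interval of Yu, Yang, and Zhu cannot be improved in this setting.

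## References

Abbe, E., and Sandon, C. 2020. On the universality of deep learning. *NeurIPS*.

Amir, I.; Koren, T.; and Livni, R. 2021. SGD generalizes better than GD (and regularization doesn't help). *COLT*.

Arjevani, Y., and Shamir, O. 2015. Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Eppstein, D., and Goodrich, M. T. 2011. Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. *IEEE TKDE*.

Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.

Glasgow, M.; Yuan, H.; and Ma, T. 2022. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*.

Koloskova, A.; Loizou, N.; Boreiri, S.; Jaggi, M.; and Stich, S. U. 2020. A unified theory of decentralized SGD with changing topology and local updates. *ICML*.

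Livni, R. 2024. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*.

Marchand, T., et al. 2023. SRATTA: Sample re-attribution attack of secure aggregation in federated learning. arXiv:2306.07644.

Maurey, B. 1979. Construction de suites symétriques. *C. R. Acad. Sci. Paris*.

Patel, K. K., et al. 2024. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667.

Patel, K. K., et al. 2026. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication efficient distributed optimization using an approximate Newton-type method. *ICML*.

Vansover-Hager, S.; Koren, T.; and Livni, R. 2025. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.

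Wang, J., and Joshi, G. 2021. Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms. *JMLR*.

Wang, J.; Liu, Q.; Liang, H.; Joshi, G.; and Poor, H. V. 2020. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*.

Woodworth, B., et al. 2020. Is local SGD better than minibatch SGD? *ICML*.

Woodworth, B.; Patel, K. K.; and Srebro, N. 2020. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*.

Yu, H.; Jin, R.; and Yang, S. 2019. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. *ICML*.

Yu, H.; Yang, S.; and Zhu, S. 2019. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. *AAAI*. arXiv:1807.06629.

Yun, C.; Rajput, S.; and Sra, S. 2022. Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond. *ICLR*.

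## Supplement

### Proof of Lemma 5

Let $m'=\lfloor(m-2)/3\rfloor$, so that $m'-1\ge m/10$. The model consists of a scalar clock, two memory registers, a selector $\mathbf w$, and the scalar $y$. Each memory register and the selector has $m'$ coordinates. Any remaining coordinates are unused. Apart from the reading of the clock, the argument needs only that each worker takes between $I$ and $2I$ steps per epoch.

Fix a smooth non-increasing $\beta_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/3,\infty)$. Let $\beta(\mathbf u)=\beta_0(\|\mathbf u\|)$. The gradient and the Hessian of $\beta$ are bounded in norm independently of the dimension.

**Step 1: Reading one block without disturbing it.** For $0<\delta\le1$ and vectors $\psi_{\mathbf h}$ of norm at most $1$, indexed by integer vectors $\mathbf h$, define the *link*

$$
\Psi(\mathbf u,\mathbf v)=-\delta^2\sum_{\mathbf h}\beta(\mathbf u/\delta-\mathbf h)\,\theta\big(\langle\psi_{\mathbf h},\mathbf v\rangle/\delta\big).
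$$

The bumps have separated supports, so $\|\Psi\|_*\le C$ for every choice of $\delta$ and $\psi$. At a lattice point $\mathbf u=\delta\mathbf h$,

$$
\nabla_{\mathbf u}\Psi=0,\qquad -\nabla_{\mathbf v}\Psi=\delta\,\theta'\big(\langle\psi_{\mathbf h},\mathbf v\rangle/\delta\big)\psi_{\mathbf h}. \tag{10}
$$

Suppose all local values of a block $\mathbf u$ lie on the lattice of spacing $\delta$. Let $\Gamma(\mathbf u,z)$ be any table of integer vectors of norm at most an integer $K\ge1$. Introduce a new block $\mathbf v$, and add to the loss of sample $z$ the link with

$$
\psi_{\mathbf h}=\frac{N\delta'}{\alpha\delta}\Gamma(\delta\mathbf h,z),\qquad \delta'=\frac\delta{2NKT}.
$$

By (7), $\|\psi_{\mathbf h}\|\le1/(2\alpha T)\le1$. By (10), the link does not affect $\mathbf u$, and each step adds $N\delta'\Gamma(\mathbf u,z)$ to $\mathbf v$ as long as $\|\mathbf v\|\le\delta$. These increments have norm at most $\delta/(2T)$, so $\|\mathbf v\|\le\delta$ throughout the run. Averaging divides each increment by $N$. Hence every worker holds

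$$
\frac{\mathbf v}{\delta'}=\sum_{\substack{\text{all workers,}\\ \text{completed epochs}}}\Gamma\ +\ N\sum_{\substack{\text{this worker,}\\ \text{current epoch}}}\Gamma . \tag{11}
$$

In particular, $(\mathbf u,\mathbf v)$ stays on the lattice of spacing $\delta'$, and the construction can be repeated. We start from an empty block with $\delta=1$.

**Step 2: Storing the record.** Apply Step 1 three times. All table entries not specified below are zero.

1. The *clock* uses $\Gamma=1$. Let $\omega$ be its value divided by $N\delta'$. Before step $j$ of epoch $s$, we have $\omega=(s-1)I+j-1$. Later tables may therefore depend on $(s,j)$.
2. The *first register* has $g$ integer entries. At step $1$ of epoch $s\le g$, its table places the sample index $z$ in entry $s$. By (11), worker $i$ reads $Nz_i^{s,1}$ in that entry for the rest of the epoch.
3. The *second register* has $J=Ng(b-1)\le pM$ integer entries. Number the ordered pairs of samples by $1,\ldots,M^2$, and fix a prime $P\in(M^2,2M^2]$. At steps $2,\ldots,b$ of epochs $s\le g$, the table is $(e^l\bmod P)_{l=1}^J$. Here $e$ is the number of the pair $(z_i^{s,1},z)$, which is determined by the first register and the current sample.

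After epoch $g$, equation (11) shows that the second register gives the first $J$ power sums, modulo $P$, of the $J$ recorded numbers. Since $J<P$, Newton's identities determine the monic polynomial over $\mathbb F_P$ with these roots. The register therefore determines the record. This use of power sums is standard; see Eppstein and Goodrich (2011).

Each register has at most $pM$ entries, and all their values are non-negative integers below $Q=4NTM^2$. To fit a register into $m'$ coordinates, store $\lceil pM/m'\rceil$ entries per coordinate as digits in base $Q$. This encoding is linear and no carries occur, so all the readings above remain valid. We may take $K=MQ^{\lceil pM/m'\rceil}$. Since $M\le NT^2$, the final lattice spacing, again denoted by $\delta$, satisfies

$$
\delta\le\tfrac12,\qquad \log(1/\delta)\le C(1+pM/m)\log(NT). \tag{12}
$$

**Step 3: Selecting the label.** Let $r=\tau^{1/4}\ge2$. By a volume comparison, a maximal $1/r$-separated subset of the unit ball in $\mathbb R^{m'-1}$ has at least $r^{m'-1}\ge\tau^{m/40}$ points. Lift these points to the upper unit hemisphere in $\mathbb R^{m'}$. This assigns a unit vector $\mathbf e_\ell$ to each label used by the rule, with the points $r\mathbf e_\ell$ at mutual distance at least $1$.

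Add a fourth link, from the clock and the registers to $\mathbf w$. Its vector $\psi$ is zero while $\omega<(g+1)I$. Afterwards it is $\mathbf e_\ell$, where $\ell$ is the label assigned to the stored record. Let

$$
A(\xi)=\min\{\xi,\ \xi^{-2},\ \max(r-\xi,0)\},\qquad A(0)=0.
$$

The complete loss is

$$
H(\mathbf x;z)=(\text{the four links})-\int_0^{\|\mathbf w\|}A(\xi)\,d\xi+\sum_{\ell'}\beta(\mathbf w-r\mathbf e_{\ell'})\big(\ell'_z\theta(y)-2\big)+\Phi(y). \tag{13}
$$

The function $A$ is $2$-Lipschitz, satisfies $A(\xi)\le\min\{1,\xi\}$, and has integral at most $3/2$. The bumps in the sum have separated supports. Hence $\|H(\cdot;z)\|_*\le C$, with a constant independent of all parameters, including $\alpha$.

At most one bump in (13) is active at any point. So every step on $y$ has the form $y\leftarrow y-\alpha(\phi(y)+u)$ with $|u|\le1$, and $y$ stays in $[-1,1]$. Every label sums to zero, so $\frac1M\sum_z\partial_yH=\phi(y)$ there. This is the first property of a trap.

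**Step 4: Reaching the selected region.** The selector stays at zero until the fourth link becomes active. By then the record is complete, and all workers read the same label $\ell$. We claim that from then on $\mathbf w=\xi\mathbf e_\ell$ with $0\le\xi\le r$.

On this segment, the distance to any other center $r\mathbf e_{\ell'}$ is at least $\max\{r-\xi,\,1-(r-\xi)\}\ge1/2$. Only the bump of $\ell$ can be active. A step therefore keeps the direction of $\mathbf w$ and adds three non-negative terms to $\xi$:

$$
\alpha A(\xi),\qquad \alpha\delta\,\theta'(\xi/\delta)\ \text{ (if the link is active)},\qquad \alpha\big(2-\ell_z\theta(y)\big)|\beta_0'(r-\xi)|.
$$

Their sum is at most $C\alpha\le1/4$. When $\xi\ge r-1/4$, the last two vanish and the first is at most $r-\xi$. So $\xi$ never exceeds $r$. Averaging also preserves the segment, which proves the claim.

After the first step of epoch $g+2$, every worker has $\xi\ge\alpha\delta$. The map $\xi\mapsto\xi+\alpha A(\xi)$ is non-decreasing, and averaging does not lower the smallest $\xi$ among the workers. The iterates of this map from $\alpha\delta$ therefore bound all workers from below. We have $A(\xi)=\xi$ on $[0,1]$ and $A(\xi)\ge r^{-2}$ on $[1,r-1/4]$. So all workers have $\xi\ge r-1/4$ after at most

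$$
t_1=\Big\lceil\frac2\alpha\log\frac1{\alpha\delta}\Big\rceil+\Big\lceil\frac{r^3}\alpha\Big\rceil
$$

further steps.

Now $1/\alpha=\Lambda T/\tau\le T$. By (7) and (12), a large enough $C_\star$ ensures $t_1\le T/8$ and $S\ge24$. Thus $g+2+\lceil t_1/I\rceil\le S/2$. In every epoch $s>S/2$, the bump of $\ell$ equals $1$ on every worker, and a step is $y\leftarrow y-\alpha(\phi(y)+\ell_z)$. This is the second property of a trap. ∎

### Proof of Theorem 3

Here $p=1$. Take the marking of Lemma 3 and the rule $\ell=\mathrm{lab}(\mathbf q)$. This rule uses at most $3^M\le\tau^{m/40}$ labels when $C_\star$ is large, so Lemma 5 gives a trap for it. For every fixed split, (4) and (5) give

$$
\mathbb E\,\frac1N\sum_i|\mu_i|\ge\frac{\mathbb E\|\mathbf q\|_1}{2M}\ge\frac k{10n}\ge\frac1{4000}.
$$

By Lemma 2, there is an absolute constant $C_1$ such that $\gamma^2I^2\le C_1(\mathrm{err}(H/\Lambda)+\tau^{-2})$ for every split. If $\gamma^2I^2\ge2C_1\tau^{-2}$, this proves the theorem. Otherwise use the loss from (8). Its error is at least $1/(2\tau)\ge c\gamma^2I^2$ for every split. ∎

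### Proof of Theorem 4

We use a different record. Put $\bar I=3I/2$. By (11), the clock now reads $\omega=(s-1)\bar I+j-1$ before step $j$ of epoch $s$.

Call $(s,j)$ *eligible* if $I\le j-1<\bar I$. Each epoch has $\lceil I/2\rceil$ eligible steps, and only fast workers perform them. The clock identifies them uniquely. Indeed, for an eligible $j$ and any $1\le j'\le2I$, we have $|j-j'|<\bar I$. Equal clock readings therefore force equal epochs and equal steps.

Let $k=\lceil pn/100\rceil$. Let the record be the multiset of samples drawn by the fast workers at their first $k$ eligible steps. It is complete after $g\le S/50+2\le S/4$ epochs.

Let $\mathbf q$ be the indicator of the recorded samples. Put $\varepsilon_i=1$ for fast workers and $\varepsilon_i=-1$ for slow ones. Since $k\le n$, each fast worker records at least $k-\binom k2/n\ge k/2$ distinct samples in expectation. So (4) holds. The proof of Lemma 4 uses nothing else about the record. It gives a rule for which

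$$
\mu:=\frac1N\sum_i\varepsilon_i\mu_i\qquad\text{satisfies}\qquad \mathbb E\mu\ge c\sqrt\rho .
$$

Apply the construction of Lemma 5 with these changes:

- Omit the first register, and store in the second the first $Nk/2\le pM$ power sums of the $Nk/2$ recorded samples.
- Activate the fourth link when $\omega\ge(g+1)\bar I$. This never happens in epochs $s\le g$, and it always holds from epoch $g+2$ on.
- Replace $\Phi$ by $\theta^2/2$.

Steps 1 to 4 then apply with $\phi(y)$ replaced by $y$. Thus $\partial_yf=y/\Lambda$ on $[-1,1]$, and in every epoch $s>S/2$ a step is $y\leftarrow(1-\alpha)y-\alpha\ell_z$.

Since $\sum_i\mu_i=0$, the average of $\mu_i$ is $\mu$ over the fast workers and $-\mu$ over the slow ones. Put $\lambda=(1-\alpha)^I\in[0.99,1)$ and $u_s=\mathbb E\bar y^{s,0}$. For $s>S/2$,

$$
u_{s+1}=\frac{\lambda+\lambda^2}2u_s-\frac{\lambda-\lambda^2}2\,\mathbb E\mu .
$$

The fixed point is $-\frac\lambda{2+\lambda}\mathbb E\mu$, and the contraction factor is at most $e^{-\alpha I}$. For $s\ge3S/4+1$, this gives $|u_s|\ge0.33\,\mathbb E\mu-2e^{-\alpha T/4}$.

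Within an epoch, the expected average of each speed group moves by at most $2\alpha I(|u_s|+\mathbb E\mu)\le0.02(|u_s|+\mathbb E\mu)$. Hence, for every $j$,

$$
|\mathbb E\bar y^{s,j}|\ge0.3\,\mathbb E\mu-2e^{-\alpha T/4}.
$$

Since $n\le T^2$, we have $\rho\ge1/(NT^3)$. By (7), $\alpha T\ge(C_\star/\Lambda)\log(NT)$, so the last term is at most $0.1\,\mathbb E\mu$ when $C_\star$ is large. Jensen's inequality now gives

$$
\mathbb E\|\nabla f(\overline{\mathbf x}^{s,j})\|^2\ge\Lambda^{-2}|\mathbb E\bar y^{s,j}|^2\ge c\rho . \qquad ∎
$$
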